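# Sum-of-squares chordal decomposition converges at its worst-case rate on typical least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Fantuzzi constructed convergent hierarchies of clique-based sum-of-squares (SOS) programs for convex problems with sparse polynomial matrix inequalities. We show that, for a basic problem of this kind, a typical large instance is as hard for these hierarchies as the worst one. The problem is to find the positive semidefinite matrix nearest to a randomly perturbed $m\times m$ matrix of forms in $n$ variables. The sparsity graph may be any connected chordal graph of bounded degree, while $n$, the polynomial degree and the noise level are fixed. For large $m$, the following holds with probability at least $1-e^{-cm}$. First, if $n\ge3$, the error with multiplier $\|x\|^{2\nu}$ has order exactly $m/(\nu+1)^2$ for every $\nu$. Second, if $n\ge3$ and $\nu\le c\sqrt m$, no multiplier of degree $2\nu$ improves this order, even if it is chosen after seeing the data. Third, if $n\ge2$, an exact decomposition needs a multiplier of degree at least $cm$, although for $n=2$ the dense SOS program is exact without a multiplier. Finally, the same lower bound on the rate holds for the sparse Putinar hierarchy on every compact set with nonempty interior in dimension at least two.

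## 1 Introduction

A constant positive semidefinite (PSD) matrix with a chordal sparsity graph is a sum of PSD matrices supported on the maximal cliques $\mathcal C_1,\dots,\mathcal C_t$ of that graph [2]. Zheng and Fantuzzi [1] showed that this fails for polynomial matrices, and that it can be restored with a multiplier:

$$
\sigma(x)P(x)=\sum_{k=1}^t E_{\mathcal C_k}^{\mathsf T}S_k(x)E_{\mathcal C_k}. \tag{1.1}
$$

Here $E_{\mathcal C_k}$ selects the coordinates in $\mathcal C_k$, and the $S_k$ are SOS matrices. Some SOS multiplier $\sigma$ works whenever $P$ is PSD. A power $\|x\|^{2\nu}$ works when $P$ is homogeneous and positive definite, and there is a Putinar-type version on compact sets [1, Theorems 2.2–2.4]. These results give convergent hierarchies for convex optimization. No rate is proved in [1], and one of its experiments suggests convergence after finitely many steps.

Experience with polynomial minimization suggests that slow convergence should be exceptional. The dense SOS hierarchy converges finitely for generic data [5]; see [6] for finite convergence under matrix constraints. On the sphere, the rate $O(\nu^{-2})$ of Fang and Fawzi [4] has been improved for scalar polynomials to a worst-case rate $\Theta(\nu^{-4})$, announced in [7]. Baldi, Kozhasov and Slot [8] showed that the expected error for a Gaussian form decays strictly faster still. For correlatively sparse problems there are upper bounds on the error [10] and criteria for finite convergence [9], and [11] extends the decomposition methods of [1]. One might therefore hope to improve the guarantees in [1] by discarding rare instances, or by adapting the multiplier to the data.

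This work shows that neither idea succeeds for the least-squares problem

$$
B^*:=\min_P\ \|P-A\|^2\quad\text{s.t.}\quad P(x)\succeq0\quad\forall x\in\mathcal K. \tag{1.2}
$$

The matrices $A$ and $P$ have the same degree and sparsity pattern, and the coefficients of $P$ are the decision variables. This is a strictly feasible instance of the problem studied in [1]. Table 1 summarizes the results. To our knowledge, they are the first average-case lower bounds for these hierarchies.

**Table 1.** Bounds for (1.2) that hold with probability at least $1-e^{-cm}$ in the model of Section 2.1.

| Certificate in [1] | Restrictions | Typical behaviour | Result |
|---|---|---|---|
| Reznick | $n\ge3$ | error $\Theta(m/(\nu+1)^2)$ | Theorem 2.1 |
| Hilbert–Artin, any $\sigma$ of degree $2\nu$ | $n\ge3$, $\nu\le c\sqrt m$ | error $\Omega(m/(\nu+1)^2)$ | Theorem 2.2 |
| Hilbert–Artin, exact | $n\ge2$ | $\deg\sigma=\Omega(m)$ | Theorem 2.3 |
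| Putinar, degree $2r$ | compact domain with interior, dimension $\ge2$ | error $\Omega(m/r^2)$ | Theorem 2.4 |

The proof has three steps. We place the counterexample in [1, Example 2.2] in a family of singular matrices that are optimal for an open set of data. This is an instance of partial smoothness in the sense of Lewis [13]. We then show that a bounded piece of the data can force such a matrix to be an *exact direct summand* of the optimizer, whatever the remaining data are. A random instance therefore has linearly many such summands. Finally, each summand forces a clique block to vary rapidly, which we play against a Bernstein inequality for rational functions [14]. The use of approximation theory for degree lower bounds goes back to Stengle [12].

Section 2 states the main results, and Section 3 describes the structure of the optimizer. Proofs are in Section 4, and Section 5 concludes. The appendices prove auxiliary results.

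## 2 Chordal decomposition on typical instances

### 2.1 Sparse matrices and the random model

Fix $n\ge2$ and $d\ge1$. Let $V$ be the space of real forms of degree $2d$ in $n$ variables, with any fixed inner product, and let $N=\dim V$. For a graph $\mathcal G$ on $m$ vertices, let $W$ be the space of symmetric $m\times m$ matrices with entries in $V$ whose off-diagonal entries vanish outside the edges of $\mathcal G$. We set $\langle P,Q\rangle=\sum_{i,j}\langle P_{ij},Q_{ij}\rangle$. Problem (1.2) is posed in $W$, and its unique minimizer is denoted by $P^*$.

Fix also $\Delta\ge2$ and $\tau>0$. Unless stated otherwise, $\mathcal G$ is connected and chordal with maximum degree at most $\Delta$, and

$$
A=\bar A+\tau\Gamma .
$$

Here $\Gamma$ is a standard Gaussian vector in $W$, and $\bar A\in W$ is arbitrary subject to $\|\bar A_{ij}\|\le1$. The choice $\bar A=0$ gives an average-case model, and general $\bar A$ gives a smoothed one [15].

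The letters $c,C,m_0$ denote positive constants that depend only on $n,d,\Delta,\tau$, the inner product and $\mathcal K$. Their values may change between occurrences. A statement holds *typically* if it has probability at least $1-e^{-cm}$ for all $m\ge m_0$ and all admissible $\mathcal G$ and $\bar A$.

### 2.2 Matrix inequalities on $\mathbb R^n$

Let $\mathcal K$ be the unit sphere, so that feasible matrices are PSD on $\mathbb R^n$. Let $B_\nu$ be the infimum of $\|P-A\|^2$ over all $P\in W$ satisfying (1.1) with $\sigma=\|x\|^{2\nu}$ and SOS matrices $S_k$. This is the hierarchy of [1, Theorem 3.2].

**Theorem 2.1.** *Let $n\ge3$. Typically,*

$$
\frac{c\,m}{(\nu+1)^2}\le B_\nu-B^*\le\frac{C\,m}{(\nu+1)^2}\qquad\text{for all }\nu\ge0 .
$$

The upper bound follows from the estimate

$$
B_\nu-B^*\le C\|A\|^2(\nu+1)^{-2}, \tag{2.1}
$$

which holds for every $A$ and every chordal graph. It is a direct adaptation of the kernel method of [3, 4]. The content of Theorem 2.1 is that this worst-case estimate is typically attained.

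Next, let $\sigma$ be any nonzero nonnegative form. Let $B(\sigma)$ be the infimum of $\|P-A\|^2$ subject to (1.1), where the polynomial matrices $S_k$ need only be PSD on $\mathbb R^n$. Lower bounds on $B(\sigma)$ apply in particular to SOS blocks.

**Theorem 2.2.** *Let $n\ge3$. Typically,*

$$
B(\sigma)-B^*\ge\frac{c\,m}{(\nu+1)^2}
$$

*holds simultaneously for all $\nu\le c\sqrt m$ and all nonzero nonnegative forms $\sigma$ of degree $2\nu$.*

In this range, optimizing jointly over $P$ and $\sigma$ gains at most a constant factor over the multiplier $\|x\|^{2\nu}$. Exactness needs a much larger degree.

**Theorem 2.3.** *Let $n\ge2$. Typically, $B_\nu>B^*$ for every $\nu$, and $B(\sigma)=B^*$ implies $\deg\sigma\ge cm$.*

PSD matrices of binary forms are SOS [16]. For $n=2$, therefore, the dense SOS program solves every instance of (1.2) without a multiplier, while the sparse hierarchy typically never reaches $B^*$. For $n\ge3$ there is a quantitative separation on every nontrivial chordal pattern.

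**Proposition 2.1.** *Let $n\ge3$, and let $\mathcal G$ be any connected chordal graph that is not complete. For all $A$ in a nonempty open subset of $W$, the matrix $P^*$ is SOS and $B_\nu-B^*=\Theta(\nu^{-2})$ as $\nu\to\infty$.*

**Example 2.1.** The basic obstruction is the SOS matrix

$$
\begin{bmatrix}x_1^2+x_2^2&x_1x_3&0\\ x_1x_3&x_3^2&-x_2x_3\\0&-x_2x_3&x_1^2+x_2^2\end{bmatrix},
$$

whose quadratic form is $|(x_1+ix_2)(y_1+iy_3)+x_3y_2|^2$. A clique decomposition must assign exactly $x_1^2x_3^2/(x_1^2+x_2^2)$ of the middle entry to the first clique. This function is discontinuous at $(0,0,1)$. The matrix looks highly degenerate, but Section 3 shows that matrices like it occur linearly many times in a typical optimizer. ∎

### 2.3 Matrix inequalities on compact sets

Now let $\mathcal K=K\times\{1\}$, where $K\subset\mathbb R^{n-1}$ is compact and has nonempty interior. Setting $x_n=1$ identifies $V$ with the polynomials of degree at most $2d$. Let $B^K_r$ be the infimum of $\|P-A\|^2$ subject to (1.1) with $\sigma=1$, where the $S_k$ have degree at most $2r$ and are PSD on $K$.

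**Theorem 2.4.** *Let $n-1\ge2$. Typically, $B^K_r-B^*\ge c\,m/r^2$ for all $r\ge d$.*

This covers the sparse Putinar hierarchy of [1, Theorem 3.1], for any description of $K$ by inequalities. It also covers any other method of certifying that the polynomial blocks are PSD on $K$.

## 3 Structure of the optimal matrix

Both choices of $\mathcal K$ are allowed in this section. In the second case we translate $K$ so that $0$ is an interior point.

For a vertex set $U$, let $Q_U$ be the principal submatrix of $Q$ on $U$. Let $W(U)\subseteq W$ be the space of matrices supported on $U$, and let $\mathcal P(U)\subset W(U)$ be the cone of those that are PSD on $\mathcal K$. We omit $U$ when it contains all vertices.

Define $e(x,y)\in W(U)$ by $\langle e(x,y),Q\rangle=y^{\mathsf T}Q(x)y$. The dual cone $\mathcal P(U)^*$ consists of the finite sums of elements $e(x,y)$ with $x\in\mathcal K$. Indeed, these sums form a closed cone, since the generators with $\|y\|=1$ form a compact set on which the pairing with $\|x\|^{2d}I$ is positive. Padding $y$ with zeros gives $\mathcal P(U)^*\subseteq\mathcal P^*$. The projection $P$ of $A$ onto $\mathcal P$ is characterized by

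$$
P\in\mathcal P,\qquad P-A\in\mathcal P^*,\qquad\langle P-A,P\rangle=0. \tag{3.1}
$$

### 3.1 A stable family of singular matrices

Write $\mathcal N[j]$ for the set consisting of $j$ and its neighbours, and recall that $j$ is *simplicial* if $\mathcal N[j]$ is a clique. Let $U$ contain a nonsimplicial vertex, labelled $2$, and all its neighbours.

A chordal graph that is not complete has two nonadjacent simplicial vertices [17]. Choose two such vertices of the graph induced on $\mathcal N[2]$, and label them $1$ and $3$. Set

$$
J_2=\mathcal N[1]\cap\mathcal N[2]\cap\mathcal N[3],\qquad J_1=(\mathcal N[1]\cap\mathcal N[2])\setminus J_2,\qquad J_3=(\mathcal N[3]\cap\mathcal N[2])\setminus J_2 .
$$

Then $J_1\cup J_2$ and $J_2\cup J_3$ are cliques. By chordality, every common neighbour of $1$ and $3$ lies in $J_2$.

A parameter $\theta$ consists of real numbers $t_j$ for $j\in J_1\cup J_3$, and complex forms $z$ and $w_j$, $j\in J_2$, of degree $d$. Define $\Phi(\theta)$ by

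$$
y^{\mathsf T}\Phi(\theta)y=|h_\theta|^2,\qquad h_\theta=z\Big(\sum_{j\in J_1}t_jy_j+i\sum_{j\in J_3}t_jy_j\Big)+\sum_{j\in J_2}w_jy_j .
$$

This matrix is SOS. Its entries on $J_1\times J_3$ vanish, so it lies in $\mathcal P(U)$. We abbreviate $w=w_2$. The base parameter $\theta^\circ$ has $t_1=t_3=1$,

$$
w=x_n^d,\qquad z=\begin{cases}(x_1+2ix_2)^d,&n=2,\\ (x_n+x_1+ix_2)^d-x_n^d,&n\ge3,\end{cases}
$$

and all other components zero.

**Proposition 3.1.** *There are an affine space $\Theta\ni\theta^\circ$ of parameters, a number $\omega_0>0$, and smooth $\mathcal P(U)^*$-valued maps $e_1,\dots,e_\kappa$ such that the following holds on every sufficiently small closed ball $\Theta_0\subset\Theta$ centred at $\theta^\circ$.*

1. *The derivative of $\Phi|_\Theta$ at $\theta$ is injective, with range $T_\theta$. The $e_a(\theta)$ form a basis of $T_\theta^\perp\subset W(U)$ and are orthogonal to $\Phi(\theta)$.*
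2. *The map $\Psi(\theta,\omega)=\Phi(\theta)-\sum_a\omega_ae_a(\theta)$ is a diffeomorphism from $\Theta_0\times[\omega_0,2\omega_0]^\kappa$ onto a set $\Omega\subset W(U)$ with nonempty interior.*
3. *The form $z$ is coprime to $\bar z$ and to $w$. The map sending $\theta$ to the complex projective class $[z]$ is a submersion.*

By (3.1), the projection of $\Psi(\theta,\omega)$ onto $\mathcal P(U)$ is $\Phi(\theta)$. For such data, put $Z=\sum_a\omega_ae_a(\theta)$ and define the *local excess* of $Q\in\mathcal P(U)$ by

$$
D(Q)=\|Q-\Phi(\theta)\|^2+\langle Z,Q\rangle .
$$

We say that a number $\varphi$ *splits* $Q$ at $x$ if

$$
\begin{bmatrix}Q_{11}(x)&Q_{12}(x)\\Q_{12}(x)&\varphi\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}Q_{22}(x)-\varphi&Q_{23}(x)\\Q_{23}(x)&Q_{33}(x)\end{bmatrix}\succeq0. \tag{3.2}
$$

Suppose $Q$ has a decomposition (1.1), and let $F$ be the $(2,2)$ entry of the sum of the terms whose cliques contain vertex $1$. No clique contains both $1$ and $3$. Hence, on the set where the blocks are PSD, $0\le F\le\sigma Q_{22}$, and $F/\sigma$ splits $Q$ wherever $\sigma>0$.

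For $n\ge3$, identify $(\alpha,\beta)\in\mathbb R^2$ with $x=(\alpha,\beta,0,\dots,0,1)$. On this plane, the base form $z$ has linear part $d(\alpha+i\beta)$ at its zero $(0,0)$. For $\theta$ near $\theta^\circ$, it therefore has a unique nearby zero $\xi=(\alpha_0,\beta_0)$, which depends smoothly on $[z]$.

**Lemma 3.1.** *Let $n\ge3$. If $\Theta_0$ and $s_0,c_0\in(0,1)$ are small enough, the following holds for all data in $\Omega$. Suppose that*

$$
0<s\le s_0,\qquad D(Q)\le c_0s^2,\qquad\beta_0+s\le\beta\le\beta_0+2s .
$$

*Then any number that splits $Q$ at $(\alpha_0,\beta)$ is at most $0.1$, and any number that splits $Q$ at $(\alpha_0+2s,\beta)$ is at least $0.4$.*

We take $\Theta_0$ and $s_0$ so small that $\xi$ and these two points lie in $[-\frac12,\frac12]^2$ and satisfy $(1+\alpha^2)^d\le\frac43$. In the compact case, they should also lie in the middle half of a fixed square contained in $\mathcal K$.

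### 3.2 Singular summands of a random optimizer

Small off-diagonal data usually produce a small but nonzero coupling in the optimizer, which could destroy the singularity of $\Phi(\theta)$. The next result shows that suitable neighbouring data make the coupling exactly zero.

**Proposition 3.2.** *For $m\ge m_0$ there are at least $cm$ disjoint vertex sets $U_g$ of bounded size, called sites, each as in Section 3.1. There are also events "$g$ is active" with the following properties.*

1. *Each site is active with probability at least $c$. If it is active, then $A_{U_g}$ lies in its set $\Omega_g$, and so determines $\theta_g$, $Z_g$ and $D_g$. Conditionally on activity, $\theta_g$ has density at most $C$. The pairs consisting of the activity indicator and $A_{U_g}$ are independent across sites.*
2. *For every active $g$, the matrix $\Phi(\theta_g)$ is a direct summand of $P^*$. Moreover,*

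$$
\|Q-A\|^2-B^*\ge\sum_{g\text{ active}}D_g(Q_{U_g})\qquad\text{for all }Q\in\mathcal P. \tag{3.3}
$$

By Hoeffding's inequality, there is a constant $c_*>0$ such that typically at least $c_*m$ sites are active.

## 4 Proofs

### 4.1 Proof of Proposition 3.1

Let $X=\{(x,y):x\in\mathcal K,\ z(x)\ne0,\ h_{\theta^\circ}(x,y)=0\}$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *The range $T$ of $\Phi'(\theta^\circ)$ consists of all $Q\in W(U)$ such that $y^{\mathsf T}Q(x)y=0$ on $X$. Every direction in the kernel of $\Phi'(\theta^\circ)$ has its $z$-component in $\mathbb Cz$.*

Choose $\Theta$ complementary to this kernel. By the lemma, there are points $(x^a,y^a)\in X$ such that the $e(x^a,y^a)$ form a basis of $T^\perp$.

Since $z(x^a)\ne0$, for $\theta$ near $\theta^\circ$ we can adjust the coordinates $y^a_1,y^a_3$ smoothly so that $h_\theta(x^a,y^a)=0$. Let $e_a(\theta)$ be the resulting evaluations. Both $|h_\theta|^2$ and its first variation vanish at a zero of $h_\theta$, so $e_a(\theta)$ is orthogonal to $\Phi(\theta)$ and to $T_\theta$. Continuity and a dimension count give statement 1.

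The derivative of $\Psi$ at $(\theta^\circ,0)$ is an isomorphism onto $T\oplus T^\perp$. Statement 2 follows from the inverse function theorem if $\omega_0$ and $\Theta_0$ are small.

Coprimality holds at $\theta^\circ$ (see Appendix A) and is an open condition. The derivative of $\theta\mapsto[z]$ is onto and vanishes on $\ker\Phi'(\theta^\circ)$. It therefore remains onto after restriction to $\Theta$, which gives statement 3. ∎

### 4.2 Proof of Lemma 3.1

Write $D=D(Q)\le1$. Since

$$
0\le\langle e_a(\theta),Q-\Phi(\theta)\rangle\le D/\omega_0,
$$

the component of $Q-\Phi(\theta)$ in $T_\theta^\perp$ has norm at most $CD$. Its component in $T_\theta$ has norm at most $\sqrt D$. Taylor's theorem gives a parameter $\tilde\theta$ with

$$
\|\tilde\theta-\theta\|\le C\sqrt D,\qquad\|Q-\Phi(\tilde\theta)\|\le CD .
$$

At either point in the lemma, the components of $\tilde\theta$ satisfy

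$$
\tilde z=d\big((\alpha-\alpha_0)+i(\beta-\beta_0)\big)+s\cdot o(1),\qquad\tilde w,\ \tilde t_1,\ \tilde t_3=1+o(1).
$$

Here $o(1)$ is uniformly small when $\Theta_0$, $s_0$ and $c_0$ are small. In particular, $|\tilde z|\ge s/2$.

Write $\tilde w/\tilde z=u+iv$, and test the two matrices in (3.2) on $(-u/\tilde t_1,1)$ and $(1,-v/\tilde t_3)$. These vectors have norm at most $C/s$. Replacing $Q$ by $\Phi(\tilde\theta)$ gives

$$
\varphi\ge|\tilde z|^2u^2-CD/s^2,\qquad|\tilde w|^2-\varphi\ge|\tilde z|^2v^2-CD/s^2. \tag{4.1}
$$

Since $|\tilde z|^2(u^2+v^2)=|\tilde w|^2$, it follows that

$$
\varphi=|\tilde z|^2u^2+O(c_0)=\frac{(\alpha-\alpha_0)^2}{(\alpha-\alpha_0)^2+(\beta-\beta_0)^2}+o(1).
$$

The fraction is $0$ at the first point and at least $\frac12$ at the second. ∎

### 4.3 Proof of Proposition 3.2

**Choice of sites.** We use the following consequence of Menger's theorem, proved in Appendix B.

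**Lemma 4.2.** *Let $\rho=3+(\Delta^3+1)N$. The ball of radius $\rho$ about any vertex $o$ contains disjoint sets $U$ and $\mathcal I$ with these properties. The set $U$ contains the ball of radius $2$ about $o$. The set $\mathcal I$ is a disjoint union of paths $u_1,\dots,u_N$. Every edge leaving $U$ ends in the set $\partial$ of first vertices $u=u_1$ of these paths.*

For $m>\Delta+1$ the graph is not complete. Each vertex is then nonsimplicial or adjacent to a nonsimplicial vertex: if $\mathcal N[v]$ is a clique, some neighbour of $v$ has a neighbour outside it.

Take a maximal family of nonsimplicial vertices at mutual distance at least $2\rho+2$. It has at least $cm$ members, and Lemma 4.2 gives sets $U_g,\mathcal I_g,\partial_g$ around each of them. Only finitely many labelled graphs can be induced on $U_g\cup\mathcal I_g$. We make all choices once for each type, so constants are uniform.

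**Data on the paths.** Fix a site and omit $g$. Choose pairwise nonproportional points $x^{u,j}\in\mathcal K$, for $u\in\partial$ and $1\le j\le N$, such that for each $u$ no nonzero form in $V$ vanishes at all of $x^{u,1},\dots,x^{u,N}$. This is possible because the cone over $\mathcal K$ has nonempty interior. The form

$$
f_{u,j}(x)=\|x^{u,j}\|^{2d}\|x\|^{2d}-(x^{\mathsf T}x^{u,j})^{2d}
$$

is nonnegative and vanishes only on the line through $x^{u,j}$.

Use the coordinates $\eta_{u,j}=y_{u_j}-y_{u_{j+1}}$ on $\mathbb R^{\mathcal I}$, where $y_{u_{N+1}}:=0$. Then $y_u=\sum_j\eta_{u,j}$. Let $v^{u,j}$ be the basis dual to these coordinates, and define $R,Z_R\in W(\mathcal I)$ by

$$
y^{\mathsf T}Ry=\sum_{u,j}f_{u,j}(x)\,\eta_{u,j}^2,\qquad Z_R=\sum_{u,j}e(x^{u,j},v^{u,j}).
$$

By (3.1), the projection of $R-Z_R$ onto $\mathcal P(\mathcal I)$ is $R$.

We claim that there are $\delta_1,c_1>0$ such that every finitely supported positive measure $\mu$ on $\mathcal K\times\mathbb R^{\mathcal I}$ with $\|\int e\,d\mu-Z_R\|\le\delta_1$ satisfies

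$$
\int\Big(\sum_{u\in\partial}p_u(x)y_u\Big)^2d\mu\ge c_1\sum_{u\in\partial}\|p_u\|^2\qquad\text{for all }p\in V^\partial. \tag{4.2}
$$

By homogeneity we may assume $\|y\|=1$ on the support. Pairing with $\|x\|^{2d}I$ then bounds the mass of $\mu$. If the claim failed, weak compactness would give a measure $\mu$ with $\int e\,d\mu=Z_R$, and a nonzero $p$ such that $\sum_up_u(x)y_u$ vanishes on its support.

Since $\langle Z_R,R\rangle=0$, at each support point exactly one coordinate $\eta_{u,j}$ is nonzero, and $x$ is proportional to $x^{u,j}$. Pairing with the matrix of $\|x\|^{2d}\eta_{u,j}^2$ shows that every pair $(u,j)$ occurs. Thus $p_u(x^{u,j})=0$ for all $u,j$, so $p=0$. This contradiction proves the claim.

**Activity.** For a small constant $\delta\le\delta_1/2$, call $g$ active if

- $A_{U_g}\in\Omega_g$;
- $\|A_{\mathcal I_g}-(R_g-Z_{R_g})\|\le\delta$;
- the part of $A$ on edges with exactly one endpoint in $\mathcal I_g$ has norm at most $\delta$.

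These conditions involve boundedly many entries. Different conditions involve disjoint sets of entries, and so do different sites. The relevant Gaussian densities are bounded above, and are bounded below on fixed compact sets, uniformly in $\bar A$. Together with Proposition 3.1, this proves statement 1.

**The optimizer.** Let $O$ be the set of vertices outside all active $U_g$, and let $P^O$ be the projection of $A_O$ onto $\mathcal P(O)$. We show that

$$
P=P^O\oplus\bigoplus_{g\text{ active}}\Phi(\theta_g)
$$

satisfies (3.1). Clearly $P\in\mathcal P$, and $\langle P-A,P\rangle=0$ holds block by block. It remains to construct a measure representing $P-A$.

Write $P^O-A_O=\int e\,d\mu$ with $\mu$ finitely supported on $\mathcal K\times\mathbb R^O$. Fix an active $g$. The matrix $A_O$ is within $2\delta$ of a block-diagonal matrix having $R_g-Z_{R_g}$ as one block. By (3.1), block-diagonal matrices are projected block by block. The residual of projection onto a closed convex cone is a nonexpansive function of the data, so

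$$
\|(P^O-A_O)_{\mathcal I_g}-Z_{R_g}\|\le2\delta .
$$

Hence $\mu$ satisfies (4.2) at every active site.

Let $U_g'$ be the set of vertices of $U_g$ with a neighbour outside $U_g$. For each $j\in U_g'$, inequality (4.2) shows that there is a unique $p^j\in V^{\partial_g}$ for which the function $y_j:=\sum_up^j_u(x)y_u$ satisfies

$$
\int q(x)\,y_uy_j\,d\mu=-\langle A_{ju},q\rangle\qquad\text{for all }u\in\partial_g,\ q\in V .
$$

It also gives $\|p^j\|\le\delta/c_1$, and therefore $\int y_j^2\,d\mu\le\delta^2/c_1$.

Extend every atom of $\mu$ by these values $y_j$, and by zero on $U_g\setminus U_g'$. Do this for all active sites at once. The extended measure represents some $Y\in\mathcal P^*$ that agrees with $P-A$ on $O$ and on all edges leaving the active sets $U_g$. The remaining blocks $Y_{U_g}$ are supported on $U_g'$ and have norm at most $C\delta^2$.

The set $U_g'$ is disjoint from $\mathcal N[2]$, so the corresponding rows of $\Phi$ vanish identically. Thus $Y_{U_g}\in T_{\theta_g}^\perp$. Its coefficients in the basis $e_a(\theta_g)$ have size at most $C\delta^2$, which is below $\omega_0/2$ if $\delta$ is small. Consequently $\frac12Z_g-Y_{U_g}\in\mathcal P^*$, and

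$$
P-A-\tfrac12\sum_{g\text{ active}}Z_g=Y+\sum_{g\text{ active}}\big(\tfrac12Z_g-Y_{U_g}\big)\in\mathcal P^*. \tag{4.3}
$$

In particular $P-A\in\mathcal P^*$, so $P=P^*$. Finally,

$$
\|Q-A\|^2-B^*=\|Q-P^*\|^2+2\langle P^*-A,Q\rangle, \tag{4.4}
$$

and combining this with (4.3) gives (3.3). ∎

### 4.4 Proof of Theorem 2.1 and Proposition 2.1

Estimate (2.1) is proved in Appendix D. Typically $\|A\|^2\le Cm$, so the upper bounds follow.

For the lower bounds we use a Bernstein inequality for rational functions (see [14]). Appendix C recalls a short proof.

**Lemma 4.3.** *Let $f$ be a real rational function that is bounded on $\mathbb R$. Suppose its poles in the upper half-plane are among $a_1,\dots,a_k$, counted with multiplicity. Then*

$$
|f'(\alpha)|\le\|f\|_\infty H(\alpha),\qquad H(\alpha):=\sum_{j=1}^k\frac{2\operatorname{Im}a_j}{|\alpha-a_j|^2},\qquad\int_{\mathbb R}H=2\pi k .
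$$

Let $\sigma$ be any nonzero nonnegative form of degree $2\nu$, and let $Q$ be feasible for $B(\sigma)$. Then $Q\in\mathcal P$, and each site has a polynomial $F_g$ as in Section 3.1.

The multiplier might vanish on the whole $(\alpha,\beta)$-plane, so we restrict to that plane by a limit. Choose $v$ with $\sigma(v)\ne0$ and expand

$$
\sigma\big((\alpha,\beta,0,\dots,0,1)+tv\big)=t^j\sigma_0(\alpha,\beta)+O(t^{j+1}),\qquad\sigma_0\not\equiv0 .
$$

Since $0\le F_g\le\sigma Q_{22}$, the corresponding expansion of $F_g$ is $t^jF_{g,0}+O(t^{j+1})$. Letting $t\to0$ shows that $F_{g,0}/\sigma_0$ splits $Q$ wherever $\sigma_0\ne0$.

For all but finitely many $\beta$, the polynomial $\sigma_0(\alpha,\beta)(1+\alpha^2)^d$ in $\alpha$ is nonzero and has degree at most $2(\nu+d)$. Let $H_\beta$ be the function in Lemma 4.3 formed from its zeros in the upper half-plane. It does not depend on $g$, and

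$$
\int_{\mathbb R}H_\beta\le2\pi(\nu+d). \tag{4.5}
$$

Given $s\le s_0$, call an active site *resolved* if $D_g(Q_{U_g})\le c_0s^2$. Write $\xi_g=(\alpha_g,\beta_g)$. At a resolved site, the function

$$
f(\alpha)=\frac{F_{g,0}(\alpha,\beta)}{\sigma_0(\alpha,\beta)(1+\alpha^2)^d}
$$

satisfies $0\le f\le C$ for $|\beta|\le1$. Its real singularities are removable, and (3.2) extends to them by continuity.

For $\beta\in[\beta_g+s,\beta_g+2s]$, Lemma 3.1 gives $f(\alpha_g+2s)-f(\alpha_g)\ge0.2$. By Lemma 4.3, there is a constant $c_2>0$ such that

$$
\int_{\alpha_g}^{\alpha_g+2s}H_\beta\ge c_2\qquad\text{for almost all }\beta\in[\beta_g+s,\beta_g+2s]. \tag{4.6}
$$

Now take $\sigma=\|x\|^{2\nu}$. Then $\sigma_0=(1+\alpha^2+\beta^2)^\nu$, so $H_\beta\le2(\nu+d)$. With $s=\min\{s_0,c_2/5\}/(\nu+d)$, inequality (4.6) is impossible, and no site is resolved. By (3.3), typically

$$
B_\nu-B^*\ge c_*m\,c_0s^2\qquad\text{for all }\nu .
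$$

This proves Theorem 2.1.

For Proposition 2.1, let $U$ contain all vertices and take $A$ in the interior of $\Omega$. Then $P^*=\Phi(\theta)$ is SOS, and (4.4) is at least $D(Q)$. The same argument applies to this single site. ∎

### 4.5 Proof of Theorem 2.2

We first show that the points $\xi_g$ are spread out. Translating the $(\alpha,\beta)$-plane moves $\xi$ in any direction, so $[z]\mapsto\xi$ is a submersion. Propositions 3.1 and 3.2 then give

$$
\mathbb P(g\text{ is active and }\xi_g\in S)\le C\operatorname{area}(S)
$$

for every Borel set $S\subset\mathbb R^2$. Choose $\gamma>0$ with $C\gamma\le c_*/4$. There are at most $m$ sites. By Hoeffding's inequality, a fixed set of area at most $\gamma$ contains more than $c_*m/2$ of the points $\xi_g$ with probability at most $\exp(-c_*^2m/8)$.

Divide $[-\frac12,\frac12]^2$ into $L^2$ equal square cells. There are $2^{L^2}$ unions of cells. A union bound shows that typically:

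> $(*)$ For every $L$ with $L^2\le c_*^2m/16$, each union of cells of area at most $\gamma$ contains at most $c_*m/2$ of the points $\xi_g$.

Assume $(*)$, and assume that at least $c_*m$ sites are active. The rest of the argument is deterministic, so it covers all multipliers at once.

Let $L=\Lambda(\nu+d)$ and $s=1/L$, where $\Lambda\ge1/s_0$ is a large integer constant chosen below. This $L$ is allowed in $(*)$ when $\nu\le c\sqrt m$ and $m\ge m_0$. Let $Q$ be feasible for $B(\sigma)$. Suppose the resolved sites occupy $J$ cells, and select one resolved site from each.

Every point of the plane lies in at most $12$ of the selected rectangles

$$
[\alpha_g,\alpha_g+2s]\times[\beta_g+s,\beta_g+2s].
$$

By (4.5) and (4.6), almost every horizontal line meets at most $24\pi(\nu+d)/c_2$ of them. Each rectangle has height $s$, so integration over $\beta$ gives $Js\le C(\nu+d)$. The occupied cells therefore have total area

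$$
Js^2\le C(\nu+d)s=C/\Lambda .
$$

Choose $\Lambda$ so that this is at most $\gamma$. By $(*)$, at least $c_*m/2$ active sites are not resolved. Inequality (3.3) now gives $\|Q-A\|^2-B^*\ge\frac12c_*c_0\,ms^2$. ∎

### 4.6 Proof of Theorem 2.3

In a decomposition (1.1) with PSD blocks, every entry of $S_k$ is bounded in absolute value by $\sigma\operatorname{tr}P$. These entries are therefore forms of degree $\deg\sigma+2d$, with coefficients bounded in terms of $\sigma$ and $\|P\|$. It follows that the feasible set of $B(\sigma)$ is closed. Thus $B(\sigma)=B^*$ implies that $P^*$ itself is feasible.

At an active site, $P^*_{U_g}=\Phi(\theta_g)$. The calculation giving (4.1) now has no error terms, and it applies at every $x$ with $\sigma(x)z(x)\ne0$, also when $n=2$. It yields

$$
4z\bar z\,F_g=\sigma\,(\bar zw+z\bar w)^2 .
$$

Since $z$ is coprime to $\bar zw$, the form $z=z_g$ divides $\sigma$.

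The forms of degree $d$ that share a factor with a given nonzero form lie in a proper algebraic subset. Conditionally on the set of active sites, the classes $[z_g]$ are independent and have densities. Almost surely, the $z_g$ are therefore pairwise coprime and coprime to $\|x\|^2$. Hence $\sigma$ is not a power of $\|x\|^2$, and typically $\deg\sigma\ge c_*dm$. ∎

### 4.7 Proof of Theorem 2.4

Let $Q$ be feasible for $B^K_r$. At a resolved site, $F_g$ has degree at most $2r$ and satisfies $0\le F_g\le C$ on a fixed square. The classical Bernstein inequality gives $|\partial_\alpha F_g|\le Cr$ on the middle half of that square. Lemma 3.1 then requires $0.3\le2Crs$.

For $s=c/r$ with $c$ small, no site is resolved. The theorem follows from (3.3). ∎

## 5 Conclusion

For least-squares problems on large chordal graphs of bounded degree, the failure of polynomial chordal decomposition observed in [1] is typical. For forms in at least three variables, it makes the sparse Reznick hierarchy converge at exactly its worst-case rate. Adapting the multiplier to the data does not change that rate for degrees up to order $\sqrt m$.

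The results are asymptotic. The constants obtained here are far too small to predict behaviour at practical sizes, and the number of decision variables in (1.2) grows with $m$. We have not determined the best error for multiplier degrees between $\sqrt m$ and $m$. Nor have we determined the typical rate of the dense hierarchy for $n\ge3$, or of a sparse hierarchy whose cliques are merged beyond the pattern of the data. Merging deserves particular attention, since each obstruction constructed here is supported on two overlapping cliques.

## Appendix A. Proof of Lemma 4.1

Here $z$ and the real form $w$ are the components of $\theta^\circ$. We use two facts:

(a) The forms $z,\bar z,w$ are pairwise coprime.

(b) If $a$ is a form of degree $2d$ and $aw^2\in(z,\bar z)$, then $a\in(z,\bar z)$.

For $n\ge3$, the common complex zero set of the three forms is $x_1=x_2=x_n=0$. They therefore form a regular sequence, which gives both facts. For $n=2$, fact (a) is clear. Fact (b) holds because two coprime binary forms of degree $d$ generate all forms of degree at least $2d-1$.

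Put $\zeta=y_1+iy_3$ and $h=z\zeta+wy_2$. The quadratic forms of the elements of $T$ are $2\operatorname{Re}(\bar h\dot h)$, where

$$
\dot h=\dot z\,\zeta+z\Big(\sum_{J_1}\dot t_jy_j+i\sum_{J_3}\dot t_jy_j\Big)+\sum_{J_2}\dot w_jy_j .
$$

They vanish on $X$. Conversely, suppose $y^{\mathsf T}Qy$ vanishes on $X$. We reduce $Q$ to zero by subtracting elements of $T$. Note that identities between forms on $\mathcal K\setminus\{z=0\}$ hold identically.

*Step 1.* Substitute $y_2=1$ and $\zeta=-w/z$, with all other coordinates zero. We have

$$
Q_{11}y_1^2+Q_{33}y_3^2=\tfrac14(Q_{11}-Q_{33})(\zeta^2+\bar\zeta^2)+\tfrac12(Q_{11}+Q_{33})|\zeta|^2 .
$$

Multiplying $y^{\mathsf T}Qy=0$ by $z^2\bar z^2$ shows that $z$ divides $(Q_{11}-Q_{33})w^2\bar z^2$. By (a) and conjugation, $Q_{11}-Q_{33}=tz\bar z$ for a real constant $t$. Subtracting the element with $\dot h=\frac t2zy_1$, we may assume $Q_{11}=Q_{33}=a$.

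*Step 2.* The same substitution, multiplied by $z\bar z$, now gives $aw^2\in(z,\bar z)$. Since $a$ is real, (b) implies $a=2\operatorname{Re}(\bar zu)$ for a form $u$ of degree $d$. Subtracting the element with $\dot h=u\zeta$, we may assume $Q_{11}=Q_{33}=0$.

*Step 3.* The coordinates $y_j$ with $j\notin\{1,2,3\}$ are unconstrained on $X$. Hence $Q$ vanishes on the block they index, and

$$
y^{\mathsf T}Qy=\sum_{j\ne1,3}y_jL_j,\qquad L_j=2\operatorname{Re}(q_j\zeta)+f_jy_2,
$$

where each $L_j$ vanishes on $X$. Here $q_j=Q_{1j}-iQ_{3j}$, $f_2=Q_{22}$, and $f_j=2Q_{2j}$ for $j\ne2$.

The vanishing of $L_j$ means $w(q_j\bar z+\bar q_jz)=f_jz\bar z$. By (a), $q_j=z\bar u_j$ for a form $u_j$ of degree $d$. Then $f_j=w(u_j+\bar u_j)$ and $L_j=2\operatorname{Re}(\bar hu_j)$. It remains to check that $\dot h=u_jy_j$ is an allowed variation.

This is immediate for $j\in J_2$. Any other $j$ is nonadjacent to $1$ or to $3$. If it is nonadjacent to $3$, then $q_j$ is real, so $u_j=tz$ with $t$ real. If $t\ne0$, both $Q_{1j}$ and $Q_{2j}$ are nonzero, so $j\in J_1$. Similarly, if $j$ is nonadjacent to $1$, then $u_j=itz$, and $t\ne0$ forces $j\in J_3$. Thus $Q\in T$.

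Finally, if $\operatorname{Re}(\bar h\dot h)=0$, the coefficient of $y_1^2$ gives $\bar z\dot z+z\bar{\dot z}+2\dot t_1z\bar z=0$. By (a), $z$ divides $\dot z$. ∎

## Appendix B. Proof of Lemma 4.2

Let $\mathcal B_r$ and $\mathcal L_r$ be the sets of vertices at distance at most $r$ and exactly $r$ from $o$. For $r\ge3$, let $k(r)$ be the least size of a vertex set in $\mathcal G-\mathcal B_2$ that meets every path of that graph from $\mathcal L_3$ to $\mathcal L_r$.

The function $k$ is nonincreasing, and $k(3)\le\Delta^3$. Hence $k(r)=k(r+N)$ for some $r\le\rho-N$. Let $\partial$ be a minimum set for $k(r)$, and let $U$ be the component of $\mathcal G-\partial$ containing $\mathcal B_2$. Then $U\subseteq\mathcal B_{r-1}$, and every edge leaving $U$ ends in $\partial$.

By Menger's theorem, $\mathcal G-\mathcal B_2$ contains $|\partial|$ disjoint paths from $\mathcal L_3$ to $\mathcal L_{r+N}$. Stop each one at its first vertex in $\mathcal L_{r+N}$. Each path meets $\partial$ no later than its first visit to $\mathcal L_r$. By counting, each contains exactly one vertex of $\partial$, and every vertex of $\partial$ is used.

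The part of a path starting at this vertex has more than $N$ vertices. It avoids $U$, since it ends outside $U$ and does not meet $\partial$ again. Keep its first $N$ vertices. ∎

## Appendix C. Proof of Lemma 4.3

If $k=0$, then $f$ is constant. Otherwise, by scaling, it suffices to prove $|f'|\le H$ when $\|f\|_\infty<1$. Write

$$
\prod_j\frac{\alpha-a_j}{\alpha-\bar a_j}=e^{i\psi(\alpha)},\qquad\psi'=H .
$$

For any real $\chi$, the function $\cos(\psi+\chi)-f$ is a polynomial of degree at most $2k$ divided by $\prod_j|\alpha-a_j|^2$. It has at most $2k$ zeros on $\mathbb R\cup\{\infty\}$, counted with multiplicity. It also changes sign on each of the $2k$ arcs on which the cosine passes between $-1$ and $1$. Each arc therefore contains exactly one zero, which is simple. At that zero, the derivative has the same sign as the derivative of the cosine.

Given $\alpha$, we can choose $\chi$ so that $\cos(\psi(\alpha)+\chi)=f(\alpha)$, with the cosine either increasing or decreasing there. The two choices give $-H(\alpha)\le f'(\alpha)\le H(\alpha)$. ∎

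## Appendix D. Proof of (2.1)

We follow the kernel method of [3, 4]. Write $\nu+d=n(k-1)+a$ with $0\le a<n$, and define a polynomial $q$ by

$$
q(\cos\vartheta)=\cos^a\vartheta\,\Big(\frac{\sin k\vartheta}{\sin\vartheta}\Big)^n .
$$

It has the degree and parity of $\nu+d$, so $q_u(x)=\|x\|^{\nu+d}q(u^{\mathsf T}x/\|x\|)$ is a form. For $x$ on the unit sphere, set

$$
\mathcal Tp(x)=\frac{\int q(u^{\mathsf T}x)^2p(u)\,du}{\int q(u^{\mathsf T}x)^2\,du},
$$

where both integrals are over the sphere. The denominator is constant.

By the Funk–Hecke formula, $\mathcal T$ preserves $V$. It multiplies spherical harmonics of degree $2j\le2d$ by the mean of $G_{2j}(\cos\vartheta)$ under the weight $q(\cos\vartheta)^2\sin^{n-2}\vartheta$. Here $G_{2j}$ is the even Gegenbauer polynomial normalized by $G_{2j}(1)=1$, so $|1-G_{2j}(\cos\vartheta)|\le C\sin^2\vartheta$.

We have $|q(\cos\vartheta)|\le\min\{k,1/\sin\vartheta\}^n$, and $q(\cos\vartheta)\ge ck^n$ for $0\le\vartheta\le1/k$. Therefore

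$$
\int_0^\pi q^2\sin^n\vartheta\,d\vartheta\le Ck^{n-1},\qquad\int_0^\pi q^2\sin^{n-2}\vartheta\,d\vartheta\ge ck^{n+1}.
$$

Hence $\|\mathcal T-\mathrm{Id}\|\le C(\nu+1)^{-2}$ on $V$.

Apply $\mathcal T$ to each entry of $P^*$. The matrix $\|x\|^{2\nu}\mathcal TP^*(x)$ is a positive multiple of $\int q_u(x)^2P^*(u)\,du$. By Carathéodory's theorem, this integral is a finite nonnegative combination of its integrands. Each constant matrix $P^*(u)$ is a sum of PSD matrices supported on cliques [2]. Thus $\mathcal TP^*$ is feasible for $B_\nu$. Since $\|P^*\|$ and $\|P^*-A\|$ are at most $\|A\|$, estimate (2.1) follows. ∎
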